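# The Cost of Stationary Convergence in UPSS Preconditioning of Complex Saddle-Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The UPSS preconditioner of Dou, Yang and Wu applies to saddle-point matrices with an $n\times n$ non-Hermitian positive definite $(1,1)$-block and $m$ independent constraints. It depends on two Hermitian positive definite matrices $P,Q$ and two parameters $\alpha,\tau$. We determine, up to an absolute additive constant, how many GMRES steps are needed in exact arithmetic for the worst complex problem when all four are chosen optimally for that problem. If at most $\nu$ eigenvalues of $Q^{-1}B^*P^{-1}B$ may reach or exceed $2\alpha/\tau$, the number is $\log_2\big(1+\frac{n-m}{\nu+1}\big)+O(1)$. Thus it is $\log_2(n-m+1)+O(1)$ if the UPSS iteration itself must converge, but only $\log_2(n/m)+O(1)$ if the boundary of the convergence region is allowed. Going beyond the boundary gains at most a constant. The optimal matrices are dense in general, and we make no claim about their cost.

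**AMS subject classifications:** 65F08, 65F10, 15A21

**Key words:** Saddle-point problems, preconditioned shift-splitting, GMRES, minimal polynomial, lower bound.

## 1. Introduction

We study linear systems $\mathcal Ax=f$ with the saddle-point matrix

$$\mathcal A=\begin{pmatrix}A&B\\-B^*&0\end{pmatrix},\tag{1.1}$$

where $A\in\mathbb C^{n\times n}$ has positive definite Hermitian part $H=(A+A^*)/2$, and $B\in\mathbb C^{n\times m}$ has rank $m\ge1$. Applications are surveyed in [2].

Combining the shift-splitting of Bai, Yin and Su [1] with the Uzawa method, Dou, Yang and Wu [6] obtained the UPSS iteration and the UPSS preconditioner

$$\mathcal M=\begin{pmatrix}\frac12(\alpha P+A)&0\\-B^*&\frac1\tau Q\end{pmatrix}.\tag{1.2}$$

Here $P$ and $Q$ are Hermitian positive definite and $\alpha,\tau>0$. They proved that the iteration, whose matrix is $I-\mathcal M^{-1}\mathcal A$, converges if

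$$\lambda_{\max}(Q^{-1}B^*P^{-1}B)<2\alpha/\tau.\tag{1.3}$$

They also showed that the spectrum of $\mathcal M^{-1}\mathcal A$ gathers at $0$ and $2$ as $\alpha,\tau\to0$. Their Remark 4.1 discusses this in terms of the degree of the minimal polynomial. That degree is the largest number of steps, over all initial residuals, that full GMRES takes in exact arithmetic. How low it can be made is not settled there.

Their experiments raise a second question. In all six UPSS rows of [6, Table 5], $Q=B^*P^{-1}B$ and the best parameters found for GMRES satisfy $\tau=2\alpha$. Every eigenvalue of $Q^{-1}B^*P^{-1}B$ then lies exactly on the boundary of (1.3). Can this boundary be essentially better than the whole interior?

For other preconditioners, several results are available. Degree two or three is achieved by using $A$ and the exact Schur complement as blocks [9, 11], but these blocks are non-Hermitian here. Constraint preconditioners for symmetric problems have degree at most $n-m+2$ [10]. Estimates for GMRES with Hermitian preconditioners or Hermitian Schur complement approximations involve the size of the skew-Hermitian part [3, 14]. None of these results gives a lower bound valid for all $P$ and $Q$.

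In this work we answer both questions for worst-case complex problems. Call the number of eigenvalues of $Q^{-1}B^*P^{-1}B$ in $[2\alpha/\tau,\infty)$, counted with multiplicity, the *excess* of the choice $(P,Q,\alpha,\tau)$. For $0\le\nu\le m$, let $d_\nu(A,B)$ be the least degree of the minimal polynomial of $\mathcal M^{-1}\mathcal A$ over all choices of excess at most $\nu$. Let $d_\nu(n,m)$ be its maximum over all complex problems (1.1). We prove that

$$\ell-1\le d_\nu(n,m)\le\lceil\ell\rceil+21,\qquad \ell=\log_2\Big(1+\frac{n-m}{\nu+1}\Big).\tag{1.4}$$

The upper bound is achieved with no eigenvalue strictly above $2\alpha/\tau$. For example, when $n=2m$, every problem can be solved in 21 steps if equality is allowed in (1.3). Some problems need at least $\log_2(m+1)$ steps whenever (1.3) is strict.

Several ideas come from matrix theory. The spectra of matrices congruent to a sectorial matrix were studied in [7, 8]. A sharp logarithmic count of a related, additive kind is due to Choi and Wu [5], for convex combinations of projections. Our halving step is the eigenvalue pairing used for higher-rank numerical ranges [4]. The lower bound uses a Lyapunov inertia argument [12] and a Blaschke–Potapov factorization [13]. The new ingredients are the dependence on the excess and the constructions of Lemmas 4.3 and 4.4, which give many different small problems one common characteristic polynomial.

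Section 2 reformulates the preconditioner. Section 3 proves the lower bounds, and Section 4 shows that they are attained up to a constant. Examples are given in Section 5 and conclusions in Section 6.

## 2. The UPSS Preconditioner

Throughout, $r=n-m$ and $\mathcal Z=\operatorname{null}(B^*)$. Put

$$R=\frac2\tau Q,\quad K=BR^{-1}B^*,\quad M=\alpha P-K,\quad \Omega=\operatorname{diag}(M,R),\quad Y=\mathcal A^{-1}\Omega.$$

**Lemma 2.1.** *The matrix $\mathcal M^{-1}\mathcal A$ is similar to $2(I+Y)^{-1}$. The excess equals the number of nonpositive eigenvalues of $M$. Moreover, $M\succeq0$ if and only if $\lambda_{\max}(Q^{-1}B^*P^{-1}B)\le2\alpha/\tau$.*

*Proof.* Define

$$\mathcal W=2\mathcal M-\mathcal A=\begin{pmatrix}\alpha P&-B\\-B^*&R\end{pmatrix},\qquad L=\begin{pmatrix}I&0\\R^{-1}B^*&I\end{pmatrix}.$$

Multiplication gives $L^*\mathcal WL=\Omega$ and $L^*\mathcal AL=\mathcal A$. Hence

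$$L^{-1}\mathcal M^{-1}\mathcal AL=2(\Omega+\mathcal A)^{-1}\mathcal A=2(I+Y)^{-1}.$$

Next, $M$ is congruent to $I-(\alpha P)^{-1/2}K(\alpha P)^{-1/2}$. The nonzero eigenvalues of the subtracted matrix are those of $\frac{\tau}{2\alpha}Q^{-1}B^*P^{-1}B$. This proves the other assertions. □

It therefore suffices to study the degree of the minimal polynomial of $Y$, which we denote by $\deg Y$. Call $(M,R)$ *admissible* if $M$ is Hermitian, $R\succ0$ and $M+BR^{-1}B^*\succ0$. Every admissible pair comes from (1.2): take $\alpha=\tau=1$, $P=M+K$ and $Q=R/2$.

Block elimination gives

$$\det(\Omega-y\mathcal A)=\det R\cdot\det(M-yA+y^2K).\tag{2.1}$$

Likewise, $x=(u^*,v^*)^*$ satisfies $Yx=yx$ if and only if

$$(M-yA+y^2K)u=0,\qquad v=-yR^{-1}B^*u.\tag{2.2}$$

In particular, every eigenvector has $u\ne0$.

For nonsingular $X$ and $W$, the substitution

$$(A,B,M,R)\mapsto(X^*AX,\ X^*BW,\ X^*MX,\ W^*RW)$$

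preserves admissibility, the inertia of $M$ and the similarity class of $Y$. So a problem is determined, for our purposes, by the sesquilinear form of $A$ and the subspace $\mathcal Z$.

Simultaneous diagonalization of $H$ and $(A-A^*)/2i$ shows that $A$ is congruent to $\operatorname{diag}(e^{i\theta_j})$ with $|\theta_j|<\pi/2$. We call the $\theta_j$ the *angles* of $A$. The angles of a subspace are those of the restriction of the form to it.

## 3. Lower Bounds

Fix an admissible pair for which $M$ has at most $\nu$ nonpositive eigenvalues. Let $\Gamma=(H^{1/2},\,0)$, so that $\mathcal A+\mathcal A^*=2\Gamma^*\Gamma$. Let $V_+$ and $V_-$ be the sums of the root subspaces of $Y$ for the eigenvalues with positive and negative real part, respectively.

**Lemma 3.1.** *The form $\Omega$ is positive definite on $V_+$, and $\operatorname{codim}V_+\le\nu$.*

*Proof.* From $\Omega=\mathcal AY=Y^*\mathcal A^*$ we get $Y^*\Omega+\Omega Y=2Y^*\Gamma^*\Gamma Y$. Hence

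$$x^*\Omega x=\pm2\int_0^\infty\|\Gamma Ye^{\mp tY}x\|^2\,dt,\qquad x\in V_\pm.$$

The vectors of $V_+$ for which the integral vanishes form an invariant subspace. An eigenvector in that subspace would have $u=0$, so the subspace is trivial. This proves the first assertion.

Every eigenvector satisfies $x^*\Omega x=y\,x^*\mathcal Ax$ and $\operatorname{Re}x^*\mathcal Ax>0$. Since $x^*\Omega x$ is real, no nonzero eigenvalue is purely imaginary. If zero is an eigenvalue, it is semisimple, because $Yx=0$ and $Yx'=x$ would give $x^*\mathcal Ax=x^*\Omega x'=0$.

Thus $V_-\oplus\operatorname{null}(\Omega)$ is a complement of $V_+$. The form $\Omega$ is nonpositive on it, so its dimension is at most $\nu$. □

**Remark 3.1.** By Lemma 2.1, the UPSS iteration matrix has eigenvalues $(y-1)/(y+1)$. If the iteration converges, then $V_+$ is the whole space and $\Omega\succ0$. So (1.3) is necessary as well as sufficient, and $d_0(A,B)$ is the optimum over all convergent UPSS iterations.

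For the rest of this section, assume that the angles of $A$ are nonnegative. Let $c_1\ge\dots\ge c_n$ be their cosines, and let $c_1'\ge\dots\ge c_r'$ be the cosines of the angles of $\mathcal Z$. For $y\neq0$, write $c(y)=\operatorname{Re}y/|y|$.

**Lemma 3.2.** *Let $y$ be an eigenvalue of $Y$ with $\operatorname{Re}y>0$ and geometric multiplicity $g>\nu$. Then $c(y)\le c_{g-\nu}$.*

*Proof.* Take $A=\operatorname{diag}(e^{i\theta_j})$ with $0\le\theta_1\le\dots\le\theta_n$. The solutions $u$ of (2.2) form a space of dimension $g$, and $M$ is positive definite on a subspace of codimension at most $\nu$. Hence some solution $u\ne0$ satisfies $u^*Mu>0$ and has its first $g-\nu-1$ entries equal to zero. For this vector,

$$u^*Au=y^{-1}u^*Mu+y\,u^*Ku.$$

The argument of the left side is at least $\theta_{g-\nu}$. The right side is a nonnegative combination of $y$ and $\bar y$, so its argument is at most $|\arg y|$. □

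The next lemma gives an inequality in the opposite direction.

**Lemma 3.3.** *Let $V\subseteq V_+$ be an invariant subspace of $Y$ with codimension $k$ in $\mathbb C^{n+m}$. Let $y_1,y_2,\dots$ be the eigenvalues of $Y|_V$, repeated according to algebraic multiplicity. Then*

$$\sum_{j=k+1}^rc_j'\le\sum_jc(y_j).$$

*Proof.* By Lemma 3.1 and Schur's theorem, $V$ has a basis $X$ with $X^*\Omega X=I$ and $YX=XT$, where $T$ is upper triangular with diagonal entries $y_j$. Then $X^*\mathcal AX=T^{-1}$.

Let $\gamma_j$ be the columns of $\Gamma X$. Since $T^{-1}+T^{-*}=2(\Gamma X)^*(\Gamma X)$, we have

$$\|\gamma_j\|^2=\operatorname{Re}(1/y_j),\qquad (T^{-1})_{jl}=2\gamma_j^*\gamma_l\quad(j<l).$$

Inverting the triangular matrix $T^{-1}$ by bordering, one column at a time, gives

$$I-2\Gamma XTX^*\Gamma^*=(I-2y_1\gamma_1\gamma_1^*)(I-2y_2\gamma_2\gamma_2^*)\cdots.$$

The $j$th factor multiplies $\gamma_j$ by $-y_j/\bar y_j$ and fixes $\gamma_j^\perp$. It is therefore unitary, and its distance from $I$ in the trace norm $\|\cdot\|_{\rm tr}$ is $2c(y_j)$. Telescoping the product yields

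$$\|\Gamma XTX^*\Gamma^*\|_{\rm tr}\le\sum_jc(y_j).\tag{3.1}$$

Now choose a basis $Z$ of $\mathcal Z$ such that $Z^*AZ$ is diagonal with unimodular entries. The $(1,1)$-block of $\mathcal A^{-1}$ is $Z(Z^*AZ)^{-1}Z^*$. The columns of $H^{1/2}Z$ are orthogonal, with squared norms $c_j'$. Hence the nonzero singular values of $\Gamma\mathcal A^{-1}\Gamma^*$ are $c_1',\dots,c_r'$.

Finally, $\mathcal A^{-1}-XTX^*$ annihilates $\mathcal AX$, so its rank is at most $k$. The $j$th singular value of $\Gamma XTX^*\Gamma^*$ is therefore at least $c_{j+k}'$. Summing and using (3.1) completes the proof. □

**Theorem 3.1.** *Suppose that the angles of $A$ are nonnegative.*

*(i) If $c_j'>(n+m)c_{j+1}$ for $1\le j\le r$, then, for $0\le\nu\le m$,*

$$d_\nu(A,B)\ge\log_2\frac{r+\nu+1}{2\nu+1}.$$

*(ii) Without the hypothesis of (i),*

$$d_0(A,B)\ge\frac{c_1'+\dots+c_r'}{\max_j\,jc_j}.$$

*Proof.* (i) Let $V\subseteq V_+$ be invariant, with codimension $k<r$. By Lemma 3.3, some eigenvalue $y$ of $Y|_V$ satisfies

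$$c(y)\ge\frac{c_{k+1}'}{n+m}>c_{k+2}.$$

By Lemma 3.2, its geometric multiplicity is at most $k+\nu+1$. Replace $V$ by $(Y-yI)V$. This lowers the degree of the minimal polynomial of $Y|_V$ by one, and the new codimension $k'$ satisfies

$$k'+\nu+1\le2(k+\nu+1).$$

Start from $V=V_+$, where $k\le\nu$, and repeat while $k<r$. At most $\deg Y$ replacements are possible. Therefore $r+\nu+1\le2^{\deg Y}(2\nu+1)$.

(ii) Here $V_+$ is the whole space. Suppose that an eigenvalue $y$ has geometric multiplicity $g$ and largest Jordan block of order $e$. Its algebraic multiplicity is at most $eg$. By Lemma 3.2, it contributes at most $e\,gc_g$ to the right side of Lemma 3.3 with $k=0$. The numbers $e$ add up to $\deg Y$, and the result follows. □

**Corollary 3.1.** *For all $1\le m\le n$ there is a nonempty open set of complex problems on which $d_0(A,B)\ge\log_2(r+1)$ and $d_\nu(A,B)\ge\ell-1$ for every $0\le\nu\le m$, with $\ell$ as in (1.4).*

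*Proof.* Take

$$A=\operatorname{diag}(e^{i\theta_j}),\qquad \theta_j=\arccos\big((n+m+1)^{-j}\big),\qquad B=\begin{pmatrix}0\\I_m\end{pmatrix}.\tag{3.2}$$

The angles are positive and $c_j'=c_j$ for $j\le r$, so Theorem 3.1(i) applies. Its hypotheses persist under small perturbations of $A$ and $B$. It remains to use $2\nu+1<2(\nu+1)$. □

## 4. Preconditioners Attaining the Bounds

We split the problem into simpler ones. The *problem on a subspace* $U\subseteq\mathbb C^n$ is given by the restriction of the form of $A$ to $U$, together with the subspace $\mathcal Z\cap U$.

Such a problem is *square* if $\mathcal Z\cap U=\{0\}$. It is *free* if $U\subseteq\mathcal Z$. In the free case $B$ and $R$ are absent, $Y=A^{-1}M$, and admissibility means $M\succ0$.

A subspace is *uniform* if all its angles coincide. The form is then $e^{i\phi}I$ in a suitable basis. A free problem on a uniform subspace has $\deg Y=1$ with $M=I$.

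**Lemma 4.1.** *Let $U$ contain $\mathcal Z$ or be contained in it, and put $U'=(AU)^\perp$. Then $\mathbb C^n=U\oplus U'$. Admissible pairs for the problems on $U$ and $U'$, with matrices $Y_1$ and $Y_2$, have an admissible direct sum. The minimal polynomial of the resulting $Y$ divides the product of those of $Y_1$ and $Y_2$.*

*Proof.* Since $u^*Au\ne0$ for $u\ne0$, the subspaces are complementary. The hypothesis on $U$ gives $\mathcal Z=(\mathcal Z\cap U)\oplus(\mathcal Z\cap U')$, and hence $\mathbb C^m=B^*U\oplus B^*U'$.

In adapted bases, $A$ is block upper triangular and $B$ is block diagonal. The direct sum of the two pairs is therefore admissible. After reordering the unknowns, $Y$ is block upper triangular with diagonal blocks $Y_1$ and $Y_2$. □

**Lemma 4.2.** *(i) Every subspace of dimension $k$ contains a uniform subspace of dimension $\lceil k/2\rceil$.*

*(ii) Every finite list of angles can be divided into pairs $\theta>\theta'$ and a remainder of equal angles, in such a way that the open intervals $(\theta',\theta)$ have a common point.*

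*Proof.* Order the angles as $\theta_1\le\dots\le\theta_k$, and put $\phi=\theta_{\lceil k/2\rceil}$.

(i) Work in a basis $e_1,\dots,e_k$ that diagonalizes the form. For $j\le\lceil k/2\rceil$, the span of $e_j$ and $e_{k+1-j}$ contains a vector $u_j\ne0$ with $\arg(u_j^*Au_j)=\phi$. These vectors have disjoint supports, so they span a uniform subspace.

(ii) Let $k_+$ angles lie above $\phi$ and $k_-$ lie below it. Both numbers are at most $k/2$. If $k_+\ge k_-$, pair the $k_+$ largest angles with the $k_+$ smallest. The remaining angles equal $\phi$, and every point slightly above $\phi$ lies in all the intervals. The other case is symmetric. □

The following lemma shows that square problems have bounded degree, whatever their angles.

**Lemma 4.3.** *Every square problem has an admissible pair with $M\succ0$ and $\deg Y\le12$.*

*Proof.* We may take $B=I$ and $A=\operatorname{diag}(e^{i\theta_j})$. Then $K=R^{-1}$ may be any Hermitian positive definite matrix. We treat the nonnegative angles and the negative angles separately, and obtain degree at most six for each group.

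Apply Lemma 4.2(ii) to one group, and let $\psi$ be the common point. On the remainder, whose angle is $\phi$, take $M=K=I$. By (2.1), each coordinate has characteristic polynomial $y^2-e^{i\phi}y+1$.

For a pair $\theta>\psi>\theta'$, choose $p,q>0$ with $qe^{i\theta}+pe^{i\theta'}=e^{i\psi}$. The numbers $\sin(\theta+\theta')$ are nonzero and have the same sign throughout the group. Fix one small $\eta$ of that sign for the whole group, and set

$$\Delta=\frac{\sin(\theta+\theta')}{\eta},\qquad \omega=\sqrt{pq\Delta^2-\Delta}.$$

If $|\eta|$ is small enough, then for every pair $\omega$ is real and $0\le\Delta-\cos(\theta+\theta')\le4\omega^2$. So there is a real $\beta$ with

$$2\omega^2(1-\cos\beta)=\Delta-\cos(\theta+\theta').$$

On the two coordinates of the pair, take

$$M=\begin{pmatrix}p\Delta&\omega e^{i\beta}\\\omega e^{-i\beta}&q\Delta\end{pmatrix},\qquad K=\begin{pmatrix}p\Delta&\omega\\\omega&q\Delta\end{pmatrix}.$$

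Both matrices have positive diagonal and determinant $\Delta$, so both are positive definite. Expanding the determinant gives

$$\begin{aligned}\det(M-yA+y^2K)&=\Delta(1+y^2)^2-\Delta e^{i\psi}y(1+y^2)+\big(e^{i(\theta+\theta')}+2\omega^2(1-\cos\beta)\big)y^2\\&=\Delta\big[(1+y^2)^2-e^{i\psi}y(1+y^2)+(1+i\eta)y^2\big].\end{aligned}$$

The quartic in brackets is the same for all pairs of the group. Its product with the quadratic above annihilates the direct sum. □

By Corollary 3.1, bounded degree with $M\succ0$ is impossible in general when $\dim\mathcal Z$ is large. The next lemma uses a singular $M$ to overcome this obstruction.

**Lemma 4.4.** *Let $\phi,\psi\in(-\pi/2,\pi/2)$ with $\psi\ne\pm\phi$. There is a polynomial $\chi_0$ of degree six with the following property. Whenever $-\pi/2<\theta'<\psi<\theta<\pi/2$, the problem*

$$A=\operatorname{diag}(e^{i\theta},e^{i\theta'},e^{i\phi},e^{i\phi}),\qquad B=\begin{pmatrix}0\\I_2\end{pmatrix}$$

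*has an admissible pair such that $M\succeq0$ has rank two and $Y$ has characteristic polynomial $\chi_0$.*

*Proof.* Write $A_0=\operatorname{diag}(e^{i\theta},e^{i\theta'})$ and $b=e^{i\phi}$. For $2\times2$ matrices $G\succ0$, $K_0\succ0$ and $\Xi$, put

$$M=\begin{pmatrix}\Xi^*\\I\end{pmatrix}G^{-1}\begin{pmatrix}\Xi&I\end{pmatrix},\qquad R=K_0^{-1}.$$

Then $M\succeq0$ has rank two and $K=\operatorname{diag}(0,K_0)$. The pair is admissible whenever $\Xi$ is nonsingular. With $t=-y$, Sylvester's determinant identity shows that (2.1) is a nonzero constant multiple of $t^2\chi(t)$, where

$$\chi(t)=\frac{\det\big(I+(bI+tK_0)(tG+F)\big)}{\det K_0\det G},\qquad F=\Xi A_0^{-1}\Xi^*.\tag{4.1}$$

This is a monic quartic. We must make it independent of $\theta$ and $\theta'$.

*Step 1: a family with $F$ of rank one.* Consider (4.1) with $F=\zeta\xi\xi^T$, where $|\zeta|=1$ and $\xi\in(0,\infty)^2$. Restrict $K_0$ to be diagonal with distinct entries, and require $\operatorname{Im}G_{12}>0$. Then $(K_0,G,\xi)$ depends on eight real parameters.

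Using $\det(I+E)=1+\operatorname{tr}E+\det E$ for $2\times2$ matrices, we find

$$\chi=\sigma_1+b\zeta\sigma_2+(b\sigma_3+\zeta\sigma_4)t+\sigma_5t^2+t(t^2+b\sigma_6t+b^2\sigma_7)(t+\zeta\sigma_8),\tag{4.2}$$

where

$$(\sigma_1,\dots,\sigma_5)=\frac{(1,\ \xi^T\xi,\ \operatorname{tr}G,\ \xi^TK_0\xi,\ \operatorname{tr}(K_0G))}{\det K_0\det G},$$

$$\sigma_6=\operatorname{tr}K_0^{-1},\qquad\sigma_7=\det K_0^{-1},\qquad\sigma_8=\xi^TG^{-1}\xi.$$

The real numbers $\sigma_1,\dots,\sigma_8$ are local coordinates for $(K_0,G,\xi)$. Indeed, one recovers smoothly, in this order:

- $K_0$ from $\sigma_6,\sigma_7$, and $\det G$ from $\sigma_1$;
- $\xi$ from $\sigma_2,\sigma_4$, and $G_{11},G_{22}$ from $\sigma_3,\sigma_5$;
- $\operatorname{Re}G_{12}$ from $\sigma_8$, and $\operatorname{Im}G_{12}$ from $\det G$.

Fix any such $(K_0,G,\xi)$, together with $\zeta=e^{-i\psi}$, as a base point. It does not depend on $\theta,\theta'$. Let $\chi_*$ be the corresponding quartic.

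*Step 2: the derivative is onto.* We claim that the map from $(\sigma_1,\dots,\sigma_8,\zeta)$ to the four lower coefficients of $\chi$ has real derivative of rank eight at the base point.

Since $\psi\ne\pm\phi$, neither $b\zeta$ nor $b/\zeta$ is real. Varying $\sigma_1,\dots,\sigma_5$ in (4.2) therefore changes the coefficients of $1$ and $t$, and the real part of the coefficient of $t^2$, arbitrarily. It changes nothing else.

As $\sigma_8>0$, we may use $z=\zeta\sigma_8$ as a free complex coordinate. The coefficient of $t^3$ and the imaginary part of the coefficient of $t^2$ are

$$b\sigma_6+z\qquad\text{and}\qquad\sigma_7\sin2\phi+\sigma_6\operatorname{Im}(bz).$$

The first is controlled by $z$. If $\phi\ne0$, the second is controlled independently by $\sigma_7$. If $\phi=0$, the variation $(\delta\sigma_6,\delta z)=(1,-1)$ fixes the first and changes the second at the rate $\operatorname{Im}z=-\sigma_8\sin\psi\ne0$. This proves the claim.

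*Step 3: making $\Xi$ nonsingular.* Fix $\theta'<\psi<\theta$. Every $\zeta$ near $e^{-i\psi}$ can be written as $pe^{-i\theta}+qe^{-i\theta'}$, with $p,q>0$ depending smoothly on $\zeta$. Put

$$\Xi=\big(\sqrt p\,\xi,\ \ \sqrt q\,\xi+\varepsilon e_1\big),\qquad\varepsilon\in\mathbb R.$$

At $\varepsilon=0$ we have $F=\zeta\xi\xi^T$. By Step 2 and the implicit function theorem, for every sufficiently small $\varepsilon$ there are $(K_0,G,\xi,\zeta)$ near the base point for which (4.1) equals $\chi_*$.

For $\varepsilon\ne0$ we have $\det\Xi=-\varepsilon\sqrt p\,\xi_2\ne0$, so the pair is admissible. The lemma follows with $\chi_0(y)=y^2\chi_*(-y)$. □

These lemmas yield the main result.

**Theorem 4.1.** *Let $1\le m\le n$ and $0\le\nu\le m$, and let $\ell=\log_2\big(1+\frac{n-m}{\nu+1}\big)$. Then*

$$\ell-1\le d_\nu(n,m)\le\lceil\ell\rceil+21.$$

*For every problem, the upper bound is achieved by a choice with $\lambda_{\max}(Q^{-1}B^*P^{-1}B)\le2\alpha/\tau$. For $\nu=0$ we have, more precisely,*

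$$\lceil\log_2(n-m+1)\rceil\le d_0(n,m)\le\lceil\log_2(n-m+1)\rceil+12.$$

*Proof.* The lower bounds follow from Corollary 3.1. For the upper bounds, let $h\ge0$ be the least integer with $3\lfloor r/2^h\rfloor\le\nu$. Since $3r/2^{\ell+2}<\nu+1$, we have $h\le\lceil\ell\rceil+2$.

By Lemmas 4.2(i) and 4.1, we can split off a uniform subspace of $\mathcal Z$ of dimension $\lceil r/2\rceil$, at the cost of one degree. Doing so $h$ times leaves a problem of order $m+r'$ whose constraint null space $\mathcal Z'$ has dimension $r'=\lfloor r/2^h\rfloor\le\nu/3$.

If $\nu=0$, this problem is square and $h=\lceil\log_2(r+1)\rceil$. Lemma 4.3 then gives the last assertion.

In general, continue with the remaining problem, still writing $A$ for its matrix. Apply Lemma 4.2(ii) to the angles of $\mathcal Z'$, obtaining $s$ pairs with $2s\le r'$. The subspace

$$(A\mathcal Z')^\perp\cap(A^*\mathcal Z')^\perp$$

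meets $\mathcal Z'$ trivially and has dimension at least $m-r'\ge2r'$. By Lemma 4.2(i), it contains a uniform subspace $U_0$ of dimension $2s$, with some angle $\phi$.

The form of $A$ is block diagonal on $U=\mathcal Z'\oplus U_0$. So the problem on $U$ is the direct sum of a free uniform problem and $s$ problems of the type in Lemma 4.4. The intervals of the pairs have an open intersection, so their common point $\psi$ can be chosen different from $\pm\phi$. All $s$ problems are then annihilated by the same $\chi_0$, and the problem on $U$ has degree at most seven.

Since $U\supseteq\mathcal Z'$, Lemma 4.1 applies, and the problem on $(AU)^\perp$ is square. By Lemma 4.3, the total degree is at most

$$h+7+12=h+19\le\lceil\ell\rceil+21.\tag{4.3}$$

The resulting $M$ is positive semidefinite, with null space of dimension $2s\le\nu$. Lemma 2.1 completes the proof. □

Taking $\nu=m$ removes every restriction on the choice.

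**Corollary 4.1.** *With absolute constants in the error terms,*

$$d_m(n,m)=\log_2(n/m)+O(1),$$

$$d_0(n,m)-d_m(n,m)=\log_2\big(1+\min\{m,n-m\}\big)+O(1).$$

*The first formula is unchanged if only choices with $\lambda_{\max}(Q^{-1}B^*P^{-1}B)\le2\alpha/\tau$ are allowed.*

*Proof.* For $\nu=m$ we have $\ell=\log_2\frac{n+1}{m+1}$. Also, $(r+1)(m+1)/(n+1)$ lies between $\frac12(1+\min\{m,r\})$ and $1+\min\{m,r\}$. Both formulas, and the last assertion, now follow from Theorem 4.1. □

**Remark 4.1.** The second formula is the worst-case price, in GMRES steps, of requiring the UPSS iteration to converge. Reaching the boundary of (1.3) with a single eigenvalue saves only a bounded number of steps. By Theorem 4.1, saving $k$ steps takes of the order of $2^k$ eigenvalues on or beyond the boundary.

## 5. Examples

The following examples illustrate the scope of the results. They are exact, and no numerical experiments are reported.

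**Example 5.1.** Let $n=2m$, the proportion used in the experiments of [6]. With $\nu=m$ we have $h\le2$ in (4.3). So every problem has a choice in the closure of the region (1.3) for which GMRES terminates within 21 steps. For the problem (3.2), every choice strictly inside the region needs at least $\log_2(m+1)$ steps for some initial residual.

**Example 5.2.** The exponentially graded cosines in (3.2) are not needed for logarithmic growth. Keep the same $B$, and take $\theta_j=\arccos\frac1{2j}$. Theorem 3.1(ii) gives

$$d_0(A,B)\ge1+\frac12+\dots+\frac1{n-m}\ge\ln(n-m+1).$$

When $n=2m$, this problem also has $d_m(A,B)\le21$.

**Example 5.3.** The lower bounds do require complex data: for real $A$ and $B$ we always have $d_0(A,B)\le6$.

To see this, apply Lemma 4.1 with $U=\mathcal Z$ to obtain one free and one square problem. In each, choose a real basis in which $H=I$ and the skew-symmetric part is a direct sum of blocks of order at most two. Let $U$ be spanned by the first basis vector of each block. The form is symmetric on both $U$ and $(AU)^\perp$, so Lemma 4.1 leaves two free and two square symmetric problems.

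For the free problems, $M=A$ gives $Y=I$. For the square problems, normalized to $A=B=I$, the choice $M=K=I/2$ gives $(Y-I)^2=0$. Altogether $(Y-I)^6=0$ and $M\succ0$.

In particular, the real experiments of [6, Table 5] motivate our question, but are not explained by the lower bounds.

## 6. Conclusion

We have determined, up to an additive constant, the worst-case number of GMRES steps for complex saddle-point problems with the best UPSS preconditioner. The result holds for all dimensions and for every permitted excess. Inside the convergence region, the number is logarithmic in the dimension of the constraint null space. Once the boundary is allowed, it is logarithmic only in the ratio $n/m$, and so it is bounded when $m$ is proportional to $n$.

These results concern termination in exact arithmetic, and the additive constants have not been optimized. The matrices $P$ and $Q$ constructed here depend on both $A$ and $B$, and may be dense and ill-conditioned. It remains open whether a similar separation holds for sparse $P$ and $Q$, or at a fixed residual tolerance.
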